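# Sharp worst-case rates of a restarted modified Polak-Ribière-Polyak method on maxima of two smooth uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-term modified Polak-Ribière-Polyak (PRP) method of Sun and Liu (J. Inequal. Appl. 2015:125) contains a parameter $\mu>0$. For every $\mu$, it converges on smooth uniformly convex functions with a weak Wolfe line search. We study how far smoothness can be relaxed when the iterates are points of differentiability. Let the objective be the maximum of two smooth uniformly convex functions, with a nondegenerate kink at the minimizer, and let the Wolfe constant satisfy $\sigma<(\sqrt5-1)/2$. We prove that, with the best restart rule, the worst-case error after $k$ iterations is $e^{-\Theta(\sqrt k)}$ for $0<\mu<1$, is $\Theta(k^{-2})$ for $\mu=1$, and does not tend to zero for $\mu>1$. Two examples in three variables, valid for every $\mu$, mark the limits of this result. Without restarts, the method can fail on two pieces even with exact line searches (Armijo constant at most $1/2$). On three pieces, suitable Wolfe steps defeat every restart rule.

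**Keywords:** conjugate gradient method; Wolfe line search; nonsmooth optimization; lower bound; restart

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathcal R^n,\tag{1}$$

and with iterations $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$. Building on the two-term PRP method of Cheng [1], Sun and Liu [2] introduced the TMPRP1 method, in which $d_0=-g_0$ and

$$d_k=-\Big(1+\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^\top(g_k-g_{k-1})}{\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|^2}.\tag{2}$$

The step size has to satisfy the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad g_{k+1}^\top d_k\ge\sigma g_k^\top d_k,\tag{3}$$

where $0<\rho<\sigma<1$. Assuming a Lipschitz gradient and a bounded level set, they proved convergence for uniformly convex $f$. For general $f$ they proved $\liminf\|g_k\|=0$, with $\beta_k$ replaced by $\max\{\beta_k,0\}$. These theorems do not distinguish between positive values of $\mu$, and the choice of the parameter is left open in [2].

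The main gain in [2] is that the strong Wolfe conditions are not needed. This matters most for functions with kinks, where strong Wolfe steps may not exist while (3) remains usable [3]. It is therefore natural to ask how much smoothness the method needs.

Earlier work on applying smooth methods directly to nonsmooth functions deals mostly with gradient and quasi-Newton methods. Asl and Overton showed that the gradient method [4] and scaled memoryless BFGS [5] can stall under (3) on the unbounded function $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$; see also [6]. Full BFGS does not stall on such functions [7]. Gebken [8] analyzed quasi-Newton methods on piecewise differentiable functions under assumptions on the generated matrices, and Xie [9] studied convergence and failure of BFGS on convex functions.

Conjugate gradient methods for nonsmooth problems usually change the direction and line search, as Wolfe [10] did, or regularize the objective [11]. Methods designed for piecewise smooth problems can converge linearly or nearly linearly [12, 13]. We know of no earlier matching upper and lower rates for a PRP-type method applied directly to a class of nonsmooth functions.

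We obtain such rates for (2), with restarts, on maxima of two smooth uniformly convex functions. They change abruptly at $\mu=1$.

| Parameter | Upper bound on $f(x_k)-f^*$, suitable restarts | Worst-case lower bound, arbitrary restarts |
|---|---|---|
| $0<\mu<1$ | $Ce^{-c\sqrt k}$ | $ce^{-C\sqrt k}$ |
| $\mu=1$ | $Ck^{-2}$ | $ck^{-2}$ |
| $\mu>1$ | none | $c$ |

The upper bounds hold in every dimension and for all Wolfe steps. They require $\sigma<(\sqrt5-1)/2$ and a nondegenerate kink at the minimizer. For $\mu=1$, the restart schedule depends on the constants of the problem.

The lower bounds occur in the plane. For $\mu\ge1$ they hold for all Wolfe steps, and for $\mu=1$ the starting point depends on $k$. For $\mu<1$ the bound holds for one starting point and a particular choice of Wolfe steps. It shows that no restart rule can guarantee linear convergence.

Section 2 states the method and proves the upper bounds. Section 3 proves the lower bounds and shows that neither the restarts nor the restriction to two pieces can be removed. Section 4 contains closing remarks.

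## 2 The restarted modified PRP method

We use the following conditions on the objective function.

**Assumptions**

(H1) $f=\max\{f_1,f_2\}$, where each $f_i-\frac m2\|\cdot\|^2$ is convex for some $m>0$, and each $\nabla f_i$ is Lipschitz continuous on bounded sets.

(H2) At the minimizer $x^*$ of $f$, we have $f_1(x^*)=f_2(x^*)$, $\nabla f_1(x^*)\ne0$ and $\nabla f_2(x^*)\ne0$.

Put $f^*=f(x^*)$, and call $f_i$ *active* at $x$ if $f_i(x)=f(x)$. Where $f$ is differentiable, its gradient is that of any active piece. Let $\Omega$ be a level set containing $x_0$. It is compact, so on $\Omega$ both $\nabla f_i$ have a Lipschitz constant $L$ and a bound $G$. An active gradient can vanish only at $x^*$. Hence (H2) gives a constant $\gamma>0$ such that all active gradients on $\Omega$ have norm at least $\gamma$.

**Restarted TMPRP1 method**

Step 0. Choose $\mu>0$, $0<\rho<\sigma<1$, and a point $x_0$ at which $f$ is differentiable. Put $k=0$.

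Step 1. Stop if $g_k=0$.

Step 2. If $k=0$ or a restart is made, put $d_k=-g_k$. Otherwise use (2).

Step 3. Choose $\alpha_k>0$ such that $f$ is differentiable at $x_{k+1}=x_k+\alpha_kd_k$ and (3) holds. Increase $k$ by one and return to Step 1.

The iterations from one restart to the next form a *cycle*. We denote the cycle lengths by $N_1,N_2,\dots$.

**Remark 2.1** The differentiability requirement is the convention of [4, 5]. The upper bounds concern infinite runs, in which Step 3 always succeeds. All results below hold both for $\beta_k$ and for $\max\{\beta_k,0\}$.

It is convenient to rescale. Put

$$v_k=\frac{d_k}{\|g_k\|^2},\qquad r_k=g_k^\top v_{k-1},\qquad \tau_k=1-\frac{g_k^\top g_{k-1}}{\|g_k\|^2},\qquad\lambda_k=\frac{\tau_k}{1+\mu|r_k|}.$$

Then (2) becomes

$$v_k=-\frac{g_k}{\|g_k\|^2}+\lambda_k\Big(v_{k-1}-r_k\frac{g_k}{\|g_k\|^2}\Big),\qquad g_k^\top v_k=-1.\tag{4}$$

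A restart, or the truncation of a negative $\beta_k$, replaces $\lambda_k$ by $0$. With $x_{k+1}=x_k+t_kv_k$, the conditions (3) read

$$f(x_k)-f(x_{k+1})\ge\rho t_k,\qquad r_{k+1}\ge-\sigma.\tag{5}$$

The next lemma bounds the number of iterations for which the method can zigzag across a kink. The use of convex combinations of nearby gradients goes back to Wolfe [10] and Goldstein [14].

**Lemma 2.1** *Let $0<\mu\le1$, $\sigma^2+\sigma<1$ and $0<\gamma\le G$. There are constants $\eta\in(0,1/2]$ and $C$, depending only on these four numbers, with the following property.*

*Let $0<\varepsilon\le\gamma$, and let $g_0,\dots,g_K$ have norms in $[\gamma,G]$. Define $v_0=-g_0/\|g_0\|^2$ and $v_1,\dots,v_K$ by (4), without restarts. Suppose that $r_k\ge-\sigma$ for $1\le k\le K$, and that*

(a) *the indices fall into two classes, with $\|g_i-g_j\|\le\eta\varepsilon$ within each class;*

(b) *every convex combination of $g_0,\dots,g_K$ has norm at least $\varepsilon$.*

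*Then $\|v_k\|\le C/\varepsilon$ for all $k\le K$, and*

$$K\le K(\varepsilon):=\begin{cases}C\log(2G/\varepsilon),&\mu<1,\\ C/\varepsilon,&\mu=1.\end{cases}$$

*Proof* The letters $c,C$ denote positive constants that depend only on $\mu,\sigma,\gamma,G$. They do not depend on $\eta$, which is reduced finitely many times. Let $J\le K$ be the largest index such that, for $1\le k\le J$, the indices $k-1$ and $k$ lie in different classes and $r_k\ge0$.

Step I. A bound on the directions. Put $p_k=-g_k^\top g_{k-1}$. If $J\ge1$, then

$$p_1=r_1\|g_0\|^2\ge0,\qquad |p_k-p_1|\le2G\eta\varepsilon\quad(1\le k\le J).\tag{6}$$

Hence $\tau_k=1+p_k/\|g_k\|^2>0$ for these $k$, if $\eta$ is small. By (4), for $k\le J$ we can write

$$v_k=-\sum_{j\le k}a_{kj}g_j,\qquad a_{kj}\ge0,$$

where $a_{kj}=\lambda_ka_{k-1,j}$ for $j<k$. The total weight $W_k=\sum_ja_{kj}$ satisfies

$$W_0=\frac1{\|g_0\|^2},\qquad W_k=\lambda_kW_{k-1}+\frac{1+\lambda_kr_k}{\|g_k\|^2}\ge\frac1{G^2}.\tag{7}$$

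Let $k<J$. Every $g_j$ is within $\eta\varepsilon$ of $g_k$ or $g_{k+1}$. Since $g_k^\top v_k=-1$ and $g_{k+1}^\top v_k\ge0$,

$$\|v_k\|^2=-\sum_ja_{kj}g_j^\top v_k\le W_k(1+\eta\varepsilon\|v_k\|).$$

By (b), $\varepsilon W_k\le\|v_k\|$. Therefore

$$\|v_k\|\le2/\varepsilon,\qquad W_k\le2/\varepsilon^2\qquad(k<J).\tag{8}$$

The bracket in (4) is an orthogonal projection of $v_{k-1}$, so always $\|v_k\|\le1/\gamma+(1+G/\gamma)\|v_{k-1}\|$. Also $\|v_0\|\le1/\varepsilon$. Thus $\|v_k\|\le C/\varepsilon$ for $k\le\min\{K,J+1\}$.

Step II. The inequality $K\le J+1$. We have $(g_k-g_{k-1})^\top v_{k-1}\ge1-\sigma$. By Step I, consecutive indices up to $\min\{K,J+2\}$ therefore lie in different classes, if $\eta$ is small.

Let $1\le k\le J+1$ and $k<K$. Then $k-1$ and $k+1$ lie in the same class, so (4) and $r_{k+1}\ge-\sigma$ give

$$1-\sigma-C\eta\le1+g_{k-1}^\top v_k=\tau_k-\lambda_k\big(1+(1-\tau_k)r_k\big).$$

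If truncation occurred at $k$, the right side would equal $\tau_k<0$, which is impossible. Hence

$$1-\sigma-C\eta\le\frac{\tau_k\big(\mu|r_k|+(\tau_k-1)r_k\big)}{1+\mu|r_k|}.\tag{9}$$

If $-\sigma\le r_k<0$, the right side of (9) is

$$\frac{\tau_k(1+\mu-\tau_k)|r_k|}{1+\mu|r_k|}\le\frac{(1+\mu)^2\sigma}{4(1+\mu\sigma)}\le\frac\sigma{1+\sigma}<1-\sigma.$$

Here we used $\mu\le1$ and $(1+\mu)(1+\sigma)\le2(1+\mu\sigma)$. For small $\eta$ this contradicts (9). So $r_k\ge0$, and since $|\tau_k|\le C$, (9) even gives $r_k\ge c$.

If $K\ge J+2$, the case $k=J+1$ contradicts the maximality of $J$. Thus $K\le J+1$, and the bound on all the directions is proved.

Step III. A bound on $J$. We may assume $J\ge3$. For $1\le k\le J$ put

$$b_k=\frac{p_k}{\|g_{k-1}\|^2},\qquad h_k=g_k+b_kg_{k-1}.$$

From $r_1\ge c$ and (6) we get $c\le b_k\le G/\gamma$ and $\tau_k\ge1$. Moreover $h_k^\top g_{k-1}=0$, $h_k^\top g_k=\|h_k\|^2$, and $\|h_k\|\ge\varepsilon$ by (b).

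Let $S_k$ be the part of $W_k$ carried by the class of $k$. For $k<J$,

$$0\le r_{k+1}=-\sum_ja_{kj}g_j^\top g_{k+1}\le G^2S_k-\tfrac12\gamma^2(W_k-S_k),$$

so $S_k\ge cW_k$. We claim that

$$b_k-r_k\ge c\varepsilon^2W_{k-1}\qquad(2\le k\le J).\tag{10}$$

Suppose that $r_{k-1}\le b_{k-1}$, as is true with equality for $k=2$. Then $c\le\lambda_{k-1}\le C$, and (7) gives $W_{k-1}\le CW_{k-2}$. Hence

$$W_{k-1}-S_{k-1}=\lambda_{k-1}S_{k-2}\ge cW_{k-1}.$$

On the other hand, by (a),

$$b_k-r_k=-h_k^\top v_{k-1}\ge(W_{k-1}-S_{k-1})\|h_k\|^2-\eta\varepsilon\|h_k\|W_{k-1}.$$

For small $\eta$ this proves (10) at $k$. The next induction step uses only $r_k\le b_k$, so the constants do not depend on $k$.

Now put $Z_k=W_k/(1+b_{k+1})$ for $k<J$. By (7) and (8), $c\le Z_k\le2/\varepsilon^2$. By (6), $\tau_k\ge(1-C\eta\varepsilon)(1+b_{k+1})$. Therefore

$$Z_k\ge(1-C\eta\varepsilon)\frac{1+b_k}{1+\mu r_k}Z_{k-1}+c\qquad(2\le k<J).$$

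By (10), the fraction lies between $1+c(1-\mu)+c\varepsilon^2Z_{k-1}$ and $C$. Since $2\varepsilon Z\le1+\varepsilon^2Z^2$, the term containing $\eta$ can be absorbed, and we obtain

$$Z_k\ge\big(1+c(1-\mu)\big)Z_{k-1}+c\big(1+\varepsilon^2Z_{k-1}^2\big).\tag{11}$$

If $\mu<1$, then $Z_k$ grows geometrically, so $J\le C\log(2G/\varepsilon)$.

If $\mu=1$, then at most $C/\varepsilon$ indices have $Z_k<1/\varepsilon$. Also, (11) and $\varepsilon^2Z_{k-1}\le2$ give $1/Z_{k-1}-1/Z_k\ge c\varepsilon^2$. So at most $C/\varepsilon$ indices have $Z_k\ge1/\varepsilon$. □

**Lemma 2.2** *Let (H1) hold, $0<\mu\le1$ and $\sigma^2+\sigma<1$. Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Let $\Delta_j$ be the value of $f-f^*$ at the start of cycle $j$. Then*

$$\Delta_{j+1}\le\max\{(1-c)\Delta_j,\ \psi(N_j)\},\qquad\psi(N)=\begin{cases}Ce^{-cN},&\mu<1,\\ CN^{-2},&\mu=1,\end{cases}\tag{12}$$

*where $c\in(0,1)$ and $C$ depend only on $\mu,\rho,\sigma,m,L,\gamma,G$.*

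*Proof* Number the iterates of the cycle $x_0,\dots,x_N$, and put $\Delta=f(x_0)-f^*$. Uniform convexity gives $2m\Delta\le\|g_0\|^2\le G^2$. We may assume that $f_1$ is active at $x_0$.

First suppose that $f_2(x_0)<f(x_0)-\Delta/2$. If $f_1$ is active at $x_1$, then

$$1-\sigma\le(g_1-g_0)^\top v_0\le Lt_0/\|g_0\|^2,$$

so $t_0\ge c\Delta$. If $f_2$ is active at $x_1$, then convexity gives $f_2(x_0)\ge f(x_1)-t_0G/\gamma$. By (5),

$$\frac\Delta2\le\Big(1+\frac G{\gamma\rho}\Big)\big(f(x_0)-f(x_1)\big).$$

In both cases the first step lowers $f$ by at least $c\Delta$.

Now suppose that $f_2(x_0)\ge f(x_0)-\Delta/2$. Any convex combination $\bar f$ of $f_1$ and $f_2$ satisfies $\bar f(x_0)-\min\bar f\ge\Delta/2$. Hence $\|\nabla\bar f(x_0)\|\ge\sqrt{m\Delta}$. Put

$$\varepsilon=\frac\gamma{2G}\sqrt{m\Delta}\le\gamma,\qquad\delta=\frac{\eta\varepsilon}{2L}.$$

Let $K\le N-1$ be maximal such that $x_0,\dots,x_K$ lie within distance $\delta$ of $x_0$. Classify these iterates by an active piece. Then (a) holds. A convex combination of $g_0,\dots,g_K$ has norm at least $\sqrt{m\Delta}-L\delta\ge\varepsilon$, so (b) holds too.

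If $K=N-1$, Lemma 2.1 gives $N-1\le K(\varepsilon)$, and hence $\Delta\le\psi(N)$. Otherwise $\|x_{K+1}-x_0\|>\delta$, and

$$f(x_0)-f(x_{K+1})\ge\rho\sum_{k=0}^K\frac{\|x_{k+1}-x_k\|}{\|v_k\|}\ge c\delta\varepsilon\ge c'\Delta.$$

Since $f(x_k)$ decreases, (12) follows. □

**Theorem 2.1** *Let (H1) hold, $0<\mu\le1$ and $\sigma<(\sqrt5-1)/2$. Consider any infinite run of the restarted TMPRP1 method.*

(i) *If there are infinitely many restarts and the cycle lengths are unbounded, then $x_k\to x^*$.*

(ii) *If (H2) holds, $\mu<1$ and $N_j=j$, then $f(x_k)-f^*\le Ce^{-c\sqrt k}$.*

(iii) *If (H2) holds and $\mu=1$, there is $\theta_0>1$ such that $N_j=\lceil\theta^j\rceil$ with $1<\theta\le\theta_0$ gives $f(x_k)-f^*\le Ck^{-2}$ for $k\ge1$.*

*The constants depend only on $\mu,\rho,\sigma,m,L,\gamma,G$, and in (iii) $C$ also depends on $\theta$.*

*Proof* (i) Suppose that $f(x_k)-f^*\downarrow\Delta_\infty>0$. Then Lemma 2.2 applies with $\gamma=\sqrt{2m\Delta_\infty}$. Along cycles with $N_j\to\infty$, (12) gives $\Delta_\infty\le(1-c)\Delta_\infty$, a contradiction. So $f(x_k)\to f^*$, and $x_k\to x^*$ by uniform convexity.

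(ii) Induction in (12) gives $\Delta_j\le Ce^{-cj}$. An index $k$ in cycle $j$ satisfies $k\le j^2$.

(iii) Take $\theta_0=(1-c)^{-1/2}$ with $c$ from (12). Induction gives $\Delta_j\le C\theta^{-2j}$. An index $k$ in cycle $j$ satisfies $k\le C\theta^j$. □

## 3 Lower bounds and examples

In this section $0<\rho<\sigma<1$ are arbitrary unless stated otherwise. Restart decisions may depend on the function and on the whole history, and there may be no restarts at all.

The lower bounds use the functions

$$F_R(u,w)=\max\{-u,Ru\}+\tfrac12(u^2+w^2),\qquad R\ge1.$$

They satisfy (H1) and (H2), with minimum $0$ at the origin. At an iterate $(u,w)$ with $u\ne0$, write

$$g=(A\operatorname{sgn}u,\ w),\qquad v=(-P\operatorname{sgn}u,\ -V).$$

Here $A=R+|u|$ for $u>0$ and $A=1+|u|$ for $u<0$. By (4),

$$AP+wV=1.$$

If $P>0$, the search ray meets the kink $u=0$ at $t^*=|u|/P$. Otherwise put $t^*=\infty$. The function $\phi(t)=F_R(x+tv)$ has derivative

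$$\phi'(t)=\begin{cases}-1+t\|v\|^2,&t<t^*,\\-1+t\|v\|^2+(R+1)P,&t>t^*.\end{cases}\tag{13}$$

In particular, Step 3 can always be carried out.

Primes on the other symbols refer to the next iterate. Then $w'=w-tV$, and (4) gives

$$V'=\lambda'V+(1+\lambda'r')\frac{w'}{\|g'\|^2}.\tag{14}$$

For a step that crosses the kink,

$$r'=A'P-w'V,\qquad\tau'=1+\frac{AA'-ww'}{A'^2+w'^2},\qquad V'=\frac{w'+\lambda'A'(A'V+Pw')}{A'^2+w'^2}.\tag{15}$$

If also $V\ge0$ and $0<w'\le w\le1$, then $0<P\le1$ and

$$1\le\tau'\le1+A/A',\qquad\tfrac12\lambda'V\le V'\le\lambda'V+(1+\lambda')w'.\tag{16}$$

We begin with $\mu\ge1$. The use of the Armijo condition to contract $|u_k|$ is taken from Asl and Overton [4].

**Theorem 3.1** *Let $\mu\ge1$. There is $\delta=\delta(\mu,\rho,\sigma)>0$ such that the following holds on $F_1$, for every starting point with $0<|u_0|,|w_0|\le\delta$, all Wolfe steps and all restart decisions.*

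(i) *If $\mu>1$, then $x_k$ converges to a point $(0,\bar w)$ with $|\bar w|\ge|w_0|/2$, which is not the minimizer.*

(ii) *If $\mu=1$, then $|w_k|\ge|w_0|/2$ for $k\le\delta/|w_0|$. In particular, for any $k\ge1$, the choice $w_0=\delta/k$ gives $F_1(x_k)\ge\delta^2/(8k^2)$.*

*Proof* By symmetry let $w_0>0$. In case (i), put $\Lambda=(\mu+3)/(2\mu+2)<1$ and $B_k=4/(1-\Lambda)$. In case (ii), put $B_k=8(k+1)$ and consider only $k\le\delta/w_0$. In both cases $B_k\le B_0(k+1)$, and $B_kw_0\le1$ for small $\delta$. We prove by induction that

$$|u_k|\le(1-\rho)^k\delta,\qquad w_0/2\le w_k\le w_0,\qquad0\le V_k\le B_kw_0.\tag{17}$$

This is clear for $k=0$. Assume it up to $k$. Then $1-2\delta\le P_k\le1$, $\|v_k\|^2\le2$ and $t^*\le2|u_k|$. By (13), $\phi'(t)\le-1+4\delta<-\sigma$ before the kink, so every Wolfe step crosses it.

The Armijo condition gives $2P_k(t_k-t^*)\le(1-\rho)t_k$. Since $2P_k\ge2-\rho$ for small $\delta$, we get $t_k-t^*\le(1-\rho)t^*$. Thus

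$$|u_{k+1}|\le(1-\rho)|u_k|,\qquad t_k\le4|u_k|.$$

It follows that, for small $\delta$,

$$0\le w_0-w_{k+1}=\sum_{j\le k}t_jV_j\le\frac{4\delta B_0}{\rho^2}\,w_0\le\frac{w_0}2.$$

Put $e_k=|u_k|+2w_0\le3\delta$. By (15) and (16), $r_{k+1}\ge1-e_k$ and $\tau_{k+1}\le2+e_k$. With or without a restart, we therefore have

$$0\le\lambda_{k+1}\le\Lambda_k:=\frac2{1+\mu}\exp(3e_k)\le3,\qquad0\le V_{k+1}\le\Lambda_kV_k+4w_0.\tag{18}$$

In case (i), $\Lambda_k\le\Lambda$ for small $\delta$, so $V_{k+1}\le B_{k+1}w_0$.

In case (ii), each $\Lambda_j\ge1$, and $\prod_{j\le k}\Lambda_j\le\exp(3\delta/\rho+6\delta)\le2$. Since $V_0\le w_0$, we get $V_{k+1}\le8(k+2)w_0$.

This proves (17). In case (i), $u_k\to0$ and $w_k$ is monotone, so the iterates converge as stated. □

**Remark 3.1** Suppose that $\mu>0$ is arbitrary and all cycles have length at most $N$. Then (18) gives $V_k\le3^Nw_0$, and the same induction proves conclusion (i), with $\delta$ depending on $N$. So Theorem 2.1(i) needs unbounded cycle lengths. In particular, restarting every $n$ iterations is not enough.

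For $\mu<1$, the component $V$ grows geometrically during a zigzag, but it needs about $\log(1/w)$ iterations to become useful. On a sufficiently asymmetric kink, the line search can erase this growth each time it produces progress.

**Theorem 3.2** *Let $0<\mu<1$. There are $R\ge1$, a starting point, a rule for choosing Wolfe steps on $F_R$, and constants $c,C>0$ such that, for all restart decisions,*

$$F_R(x_k)\ge ce^{-C\sqrt k}\qquad\text{for all }k\ge0.$$

*Proof* Put $\kappa=\sigma/(1+\sigma)$. Choose $\sigma_1$ with $\max\{\rho,\kappa\}<\sigma_1<\sigma$, and let $R=8/(\mu\sigma_1)$. Start at $(\delta^3,\delta)$, with $\delta$ small. Since $F_R(x_k)$ decreases, $|u_k|\le\delta$ throughout. In Steps I–III, $C$ depends only on $\mu,\rho,\sigma,\sigma_1$.

Step I. The line search. If $\phi'$ takes a value $-\varrho$ with $\varrho\in[\sigma_1,\sigma]$, we step to such a point. This is a Wolfe step, since $\phi$ is convex. We call it an *inner step* if $t<t^*$, and a *long crossing* if $t>t^*$.

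Otherwise $\phi'$ jumps over this interval at $t^*$, so $(R+1)P\ge\sigma-\sigma_1$. We then take $t$ slightly larger than $t^*$ and call the step a *short crossing*.

Call the iterate $x_k$ *close* if $|u_k|\le\delta2^{-k}w_k^2$, and *fresh* if $0\le V_k\le3w_k$. The starting point is both. In a short crossing, we take $t-t^*$ so small that (5) holds, the new iterate is close, and the strict inequalities proved below for $t=t^*$ remain true.

Step II. Single steps. Suppose that $0<w\le\delta$ and $V\ge0$.

(a) *A long crossing has $w'V>\sigma_1$ and $w'>\sigma_1w$.* Indeed, (15) gives $w'V=\varrho+A'P$, and $wV<1$.

(b) *A short crossing from a close iterate has $w'>(1-C\delta2^{-k})w$.* Here $P$ is bounded below and $V<1/w$, so $t^*V<C\delta2^{-k}w$.

(c) *If $wV\ge1$, the step is inner. Such a step, and any inner step from a close iterate, has $wV>\sigma_1$ and $w'>\kappa w$.* The first statement holds because $P\le0$. For an inner step from a close iterate with $P>0$, we have $1-\sigma\le t^*\|v\|^2\le2\delta/P$. So in all these cases $wV=1-AP\ge1-C\delta$. Also $(w-w')V=tV^2\le1-\sigma_1$. The assertions follow for small $\delta$.

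(d) *From a fresh iterate, the step is a short crossing with $w'>\kappa w$.* Since $wV\le3\delta^2$, (a) excludes a long crossing. We also have $t^*\le C\delta$ and $\|v\|^2\le2$, which excludes an inner step. Finally, $t^*V\le C\delta w$.

(e) *A restart, or an inner step with $w'>\kappa w$, produces a fresh iterate.* This is clear for a restart. For an inner step, $g'-g=tv$, so $-\sigma t/\|g'\|^2\le\lambda'\le0$. By (14),

$$V'\ge\frac{w'-\sigma(w-w')}{\|g'\|^2}\ge0.$$

Both points lie on the same side of the kink, so $t\le\|v\|^{-2}\le\|g\|^2\le2\|g'\|^2$. Thus $|\lambda'|\le2$ and $V'\le3w'$.

(f) *If a step crosses into $u<0$ with $w'V>\sigma_1/2$, and no restart follows, then $w'V'\ge1$.* By (15), $-\sigma\le r'\le A'/A\le1$, and $\tau'\ge R$ for small $\delta$. Thus $\lambda'\ge R/2$, and (16) gives $w'V'\ge R\sigma_1/8\ge1$.

(g) *If a long crossing enters $u>0$, and no restart follows, then the next step ends at a height $w''$ with $w''>\sigma_1w'$ and $w''V'>\sigma_1/2$.* By (16), $1\le\tau'\le1+2/R$. Hence

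$$\frac12\le\lambda'\le\frac{1+\mu\sigma_1/4}{1+\mu\sigma_1}<1.$$

Since $V>\sigma_1/\delta$, (14) gives $V/2\le V'\le V$ for small $\delta$. Therefore

$$A'P'=1-w'V'\ge1-w'V=AP+tV^2>tV^2.$$

As $|u'|<tP$, the next ray meets the kink at the height

$$w'-\frac{|u'|V'}{P'}>w'-\frac{A'P}V=\frac\varrho V\ge\frac{\sigma_1}V.$$

So an inner step or a short crossing ends at $w''>\sigma_1/V$, which gives both assertions. For a long crossing they follow from (a).

Step III. The structure of a run. From a close iterate, the run either makes a short crossing, as in (b), or starts a sequence of steps that we call a *burst*. By (a), (c) and (e)–(g), a burst reaches a fresh iterate within three steps. The longest possibility is a long crossing into $u>0$, a crossing back, and an inner step. A restart can only shorten this. By (d), one further step leads to a close iterate and ends the burst.

By induction, every step satisfies $\kappa w<w'\le w$ and $V'\ge0$, the latter by (16) or (e). Thus the hypotheses of Step II persist. A burst multiplies $w$ by at least $\kappa^4$. By (b), all steps outside bursts together multiply $w$ by at least $1/2$.

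Step IV. Counting. By (16) and (e), every step satisfies

$$V'/w'+1\le M(V/w+1),\qquad M=(R+4)/\kappa.$$

Hence $wV\le4M^jw^2$ at the $j$th iterate after a fresh one. By (a) and (c), a burst can start only when $wV>\sigma_1$.

Fix $k\ge1$, and let $4\delta^2\le\sigma_1$. A burst that starts at a height $w\le\delta e^{-\sqrt k}$ starts at least $2\sqrt k/\log M$ iterations after the start of the preceding burst, or of the run. So at most $\frac12\sqrt k\log M$ such bursts start before iteration $k$. It follows that

$$w_k\ge\tfrac12\,\delta e^{-\sqrt k}\,\kappa^{4+2\sqrt k\log M}.$$

Since $F_R(x_k)\ge w_k^2/2$, the theorem is proved. □

We next show that Theorem 2.1 is false without restarts. As in Powell's smooth nonconvex examples [15], the failure comes from directions of unbounded length.

**Theorem 3.3** *Let $\rho\le1/2$. There are a function on $\mathcal R^3$ satisfying (H1) and a starting point such that, for every $\mu$, the unrestarted TMPRP1 method with exact line searches converges to a point other than the minimizer. The function is differentiable at all iterates, all steps satisfy (3), and all $\beta_k$ are positive.*

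*Proof* Step I. The iterates. Let $\delta>0$ be small and let $\vartheta\in[1,2]$ be a parameter. Put $\varsigma_k=(-1)^{k+1}$ and

$$v_0=(\vartheta/3,\,-\vartheta,\,1/\delta),\qquad g_0=-v_0/\|v_0\|^2,\qquad x_0=-\delta v_0,\qquad x_1=0.$$

For $k\ge1$ define

$$g_k=x_k+(\varsigma_k,\tfrac13,0),\qquad v_k=\tau_kv_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad\zeta_k=-2\varsigma_kv_k^{(1)},$$

$$t_k=\frac{1-\zeta_k}{\|v_k\|^2},\qquad x_{k+1}=x_k+t_kv_k.$$

Then $g_1^\top v_0=0$. By induction, $g_k^\top v_k=-1$ and

$$g_{k+1}^\top v_k=-1+t_k\|v_k\|^2+\zeta_k=0.$$

So (4) holds for every $\mu$. Also $\tau_1=1$, $\|v_1\|\ge1/\delta$ and $\zeta_1=\frac95-\frac23\vartheta$.

Let $I=[\frac12,\frac34]$. As long as $\zeta_1,\dots,\zeta_k\in I$, we have $\|x_{k+1}-x_k\|\le1/(2\|v_k\|)$. Orthogonality gives $\|v_{k+1}\|\ge|\tau_{k+1}|\|v_k\|$. An induction now shows, uniformly in $k$ and $\vartheta$, that

$$\|x_{k+1}\|\le2\delta,\qquad\tau_{k+1}=\tfrac95+O(\delta)\ge1.7,\qquad\zeta_{k+1}=\tfrac95(1-\zeta_k)+O(\delta).$$

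Suppose that $\zeta_1,\dots,\zeta_k\in I$ on a compact interval of parameters, and that $\zeta_k$ maps this interval onto $I$. Such an interval exists for $k=1$. On it, $\zeta_{k+1}$ is continuous and takes values near $0.45$ and near $0.9$. So $\zeta_{k+1}$ maps a compact subinterval onto $I$. We fix $\vartheta$ in the intersection of these nested intervals. Then $\zeta_k\in I$ for all $k$, the iterates converge to a point $\bar x$ with $\|\bar x\|\le2\delta$, and $\sum_{k\ge1}t_k=O(\delta^2)$.

Step II. The function near $x_1,x_2,\dots$. In step $k\ge1$, the first coordinate changes by $-\varsigma_k\ell_k$, where

$$\ell_k=\frac{\zeta_k(1-\zeta_k)}{2\|v_k\|^2},\qquad\frac{\ell_{k+1}}{\ell_k}\le\frac4{3\cdot1.7^2}<\frac12.$$

Hence $\bar u:=\bar x^{(1)}=O(\delta^2)$ and $\varsigma_k(x_k^{(1)}-\bar u)\ge\ell_k/2>0$. So the function

$$q(x)=|x^{(1)}-\bar u|+\tfrac13x^{(2)}+\tfrac12\|x\|^2$$

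has gradient $g_k$ at $x_k$. Each step meets the kink in its second half, where the slope jumps by $\zeta_k$. Therefore

$$-t_k\le q(x_{k+1})-q(x_k)\le t_k\Big(-1+\frac{1-\zeta_k}2+\frac{\zeta_k}2\Big)=-\frac{t_k}2.\tag{19}$$

In particular, $q(x_k)=O(\delta^2)$ for $k\ge1$.

Step III. Attaching the starting point. We have $v_1^{(3)}=1/\delta$ and $v_{k+1}^{(3)}=\tau_{k+1}v_k^{(3)}+O(\delta)$, so $x_k^{(3)}$ increases. Put $z_+=x_1^{(3)}$, $z_-=x_2^{(3)}$, and

$$q_\pm(x)=\pm(x^{(1)}-\bar u)+\tfrac13x^{(2)}+\tfrac12\|x\|^2-\tfrac{1-\delta^2}2\big(\min\{x^{(3)}-z_\pm,0\}\big)^2,$$

$$q_0(x)=\tfrac9{10}\delta+g_0^\top(x-x_0)+\tfrac{\delta^2}2\|x-x_0\|^2.$$

These three functions are uniformly convex with modulus $\delta^2$ and have Lipschitz gradients. At $x_k$, $k\ge1$, the function $\tilde q=\max\{q_+,q_-\}$ has a single active piece, value $q(x_k)$ and gradient $g_k$.

From $g_2^\top v_1=0$ we get $g_2^\top v_0=g_2^\top g_1/\|g_1\|^2=-\frac45+O(\delta)$. Substitution gives

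$$q_+(x_0)=g_1^\top x_0+O(\delta^2)=O(\delta^2),\qquad q_-(x_0)=g_2^\top x_0+O(\delta^2)=\tfrac45\delta+O(\delta^2).$$

Also $q_0(x_0)=\frac9{10}\delta$, and $q_0(x_k)=-\frac1{10}\delta+O(\delta^2)$ for $k\ge1$.

Choose a convex $C^2$ function $\chi$ with $\chi(z)=\max\{z,0\}$ for $|z|\ge\delta/20$. Define

$$f_\pm=q_0+\chi(q_\pm-q_0),\qquad f=\max\{f_+,f_-\}=q_0+\chi(\tilde q-q_0).$$

The map $(a,b)\mapsto a+\chi(b-a)$ is convex, is nondecreasing in each argument, and commutes with adding the same quantity to both arguments. So $f_\pm$ are uniformly convex with modulus $\delta^2$, and (H1) holds.

For small $\delta$, we have $f=q_0$ near $x_0$, and $f=\tilde q$ near $\bar x$ and near each $x_k$, $k\ge1$. Thus $\nabla f(x_k)=g_k$ for all $k\ge0$, and all line searches are exact by convexity.

The Armijo condition follows from (19) and from $f(x_0)-f(x_1)=\frac9{10}\delta+O(\delta^2)$, since $t_0=\delta$. Finally, $\partial f/\partial x^{(2)}=\frac13+O(\delta)\ne0$ at $\bar x$, so $\bar x$ is not the minimizer. □

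**Remark 3.2** In this example $g_k^\top d_{k-1}=0$ for all $k\ge1$. It therefore applies equally to the TMPRP2 and TMPRP3 methods of [2], and to the classical PRP and PRP+ methods.

The last example shows that Theorem 2.1 does not extend to three pieces.

**Theorem 3.4** *Let $\mu>0$ and $M=1/\sqrt\sigma$. For every sufficiently small $\omega>0$, consider*

$$f(u,z,w)=\max\{u,\ -u-\omega z,\ u+Mz\}+\tfrac12(u^2+z^2+w^2).$$

*There are a starting point and a rule for choosing Wolfe steps such that, for all restart decisions, the iterates converge to a point other than the minimizer.*

*Proof* Put $\theta=(1-\rho)/4$, so that $(1-\theta)/(1+\theta)>\rho$. The order symbols refer to $\omega\to0$ and are uniform along the run. We work in the ball $\|x\|\le2\omega^2$. There the three pieces have gradients $(1,0,0)$, $(-1,-\omega,0)$ and $(1,M,0)$, up to $O(\omega^2)$.

Call an iterate *ready*, with size $\xi\in(0,\omega^3]$, if

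$$u=\xi,\qquad-\omega^2\xi\le z<0,\qquad\|v+(1,0,0)\|\le\omega^{3/2}.$$

Only the first piece is active at such a point. The starting point $(\omega^3,-\omega^5,\omega^2)$ is ready. From a ready iterate we take three steps.

First, move until $u=-\theta\xi$. Then $z=o(\omega)\xi$, and only the second piece is active. We have $t=(1+\theta+o(1))\xi$, the decrease in $f$ is $(1-\theta+o(1))\xi$, and $r=1+o(\omega)$. So (5) holds. By (4), the new direction is

$$\big(1,\ (1+\lambda)\omega,\ 0\big)+o(\omega),\qquad0\le\lambda\le3,$$

where $\lambda=0$ if a restart is made.

Second, move until $u=\theta^2\xi$. Then $z$ is positive and $O(\omega)\xi$, so only the third piece is active. We have $t=(\theta+\theta^2+o(1))\xi$, the decrease is $(\theta-\theta^2+o(1))\xi$, and $r=1+o(1)$. Again (5) holds. The new direction is

$$\frac1{1+M^2}\big(\tilde\lambda M^2-1,\ -(1+\tilde\lambda)M,\ 0\big)+o(1),\qquad0\le\tilde\lambda\le3.$$

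Third, move until $z$ is just negative. The plane $z=0$ is reached at $t=O(\omega)\xi$, with $u=(\theta^2+o(1))\xi$. Up to that point the slope is $-1+o(1)$, so the Armijo condition holds slightly beyond it. There only the first piece is active, and

$$r\ge-\frac1{1+M^2}+o(1)>-\sigma.$$

The gradient has changed from $(1,M,0)$ to $(1,0,0)$, up to $O(\omega^2)$, so $\tau=O(\omega^2)$. With or without a restart, the new direction is $(-1,0,0)+O(\omega^2)$. By stopping close enough to $z=0$, we obtain a ready iterate of size at most $\xi/2$.

The three steps have total length $O(\xi)$. By induction, the whole path has length $O(\omega^3)$. It therefore stays in the ball and converges to a point with $w\ge\omega^2/2$. The minimizer has $w=0$. □

## 4 Conclusion

With restarts at unbounded intervals and $\sigma<(\sqrt5-1)/2$, the convergence of the TMPRP1 method extends to all maxima of two smooth uniformly convex functions exactly when $\mu\le1$. At a nondegenerate kink, the best worst-case rate that restarts can secure is $e^{-\Theta(\sqrt k)}$ for $0<\mu<1$ and $\Theta(k^{-2})$ for $\mu=1$. For no value of $\mu$ does convergence extend to three pieces or, when $\rho\le1/2$, to the unrestarted method. On the question of choosing $\mu$ raised in [2], these results favor $\mu<1$. The values $\mu=10^{-4}$ and $\sigma=0.5$ used in the experiments there lie in the fastest regime.

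Our bounds count iterations rather than function evaluations. We have not determined the largest admissible $\sigma$ in Theorem 2.1, or the corresponding rates for the two three-term methods of [2].

**References**

1. Cheng, WY: A two-term PRP-based descent method. Numer. Funct. Anal. Optim. **28**, 1217-1230 (2007)
2. Sun, M, Liu, J: Three modified Polak-Ribière-Polyak conjugate gradient methods with sufficient descent property. J. Inequal. Appl. **2015**, 125 (2015)
3. Lewis, AS, Overton, ML: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135-163 (2013)
4. Asl, A, Overton, ML: Analysis of the gradient method with an Armijo-Wolfe line search on a class of nonsmooth convex functions. Optim. Methods Softw. **35**, 223-242 (2020)
5. Asl, A, Overton, ML: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. IMA J. Numer. Anal. **41**, 1-27 (2021)
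6. Asl, A, Overton, ML: Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284 (2026)
7. Xie, Y, Wächter, A: On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571 (2017)
8. Gebken, B: Technical results on the convergence of quasi-Newton methods for nonsmooth optimization. arXiv:2511.03296 (2025)
9. Xie, Y: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)
10. Wolfe, P: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. **3**, 145-173 (1975)
11. Yuan, G, Wei, Z, Li, G: A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs. J. Comput. Appl. Math. **255**, 86-96 (2014)
12. Davis, D, Jiang, L: A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064 (2022)
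13. Zhang, Z, Sra, S: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
14. Goldstein, AA: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14-22 (1977)
15. Powell, MJD: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis. Lecture Notes in Mathematics, vol. 1066, pp. 122-141. Springer, Berlin (1984)
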